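# 긴 지연을 갖는 DLMS 알고리듬의 회복 시간

Claude

*Autonomous unpublished manuscript*

# (Recovery Time of the DLMS Algorithm with a Long Delay: Dickman's Function and Integer Gains)

## Abstract

The delayed LMS (DLMS) algorithm with a step size of order $a/n$ is known to converge for every fixed delay $d$. We ask how long it takes to forget the delay. Assuming only a law of large numbers with a positive definite input correlation matrix $R$, we show that the scaled weight error converges almost surely, as $d\to\infty$, to a matrix version of Dickman's function.

We then find the exact asymptotics of the time after which the mean-square weight error stays near its delay-free level. Here the data are stationary and finitely dependent with finite fourth moments, the eigenvalues of $aR$ exceed $1/2$, and the initial error excites every mode. With step size $a/n$, this time has order $d^{2\kappa/(2\kappa-1)}$, where $\kappa$ is the smallest *non-integer* eigenvalue of $aR$. If all eigenvalues are integers, it collapses to $(1+o(1))\,d\log d/(2\log\log d)$. No deterministic schedule between $c/n$ and $C/d$ is asymptotically faster. Under independent measurement noise, neither is any deterministic nonincreasing schedule below $C/d$. The collapse does not occur with step size $a/(n-d)$.

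## I. Introduction

A decoder or a pipeline in the adaptation loop forces an LMS filter to use old errors. Kabal [1] and Long, Ling and Proakis [2] found how such a delay restricts a constant step size. Ahn [3] used a step size decreasing as $a/n$ and proved almost-sure convergence to the Wiener solution for bounded mixing inputs obeying a law of large numbers. That theorem holds for every gain $a$ and every fixed delay $d$, so the whole cost of the delay lies in a transient which it does not describe. How large is this transient, and when does it end?

The closest results concern delayed stochastic gradient methods. Agarwal and Duchi [4] showed that delay is asymptotically negligible for smooth problems. Arjevani, Shamir and Srebro [5] analyzed quadratic objectives with a constant step by generating functions. Stich and Karimireddy [6] extended such bounds beyond quadratics, and Adibi et al. [7] treated Markovian data. Yu, Chen and Poor [8] studied constant steps through delay differential equations. In the strongly convex case, the best transient terms in these bounds have the form $\exp(-cn/d)$ and need order $d\log d$ samples to fall below $1/n$. The lower bounds of [5] concern worst-case objectives. To our knowledge, the recovery time of the $a/n$ rule has not been determined.

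We determine it, including its constant, under the assumptions of Section III. The answer depends on the arithmetic of the spectrum. For white input of unit power and the classical gain $a=1$, the step $1/(n-d)$ used in [3] needs order $d^2$ samples. The step $1/n$ needs only about $d\log d/(2\log\log d)$, which is below the $d\log d$ scale and is optimal in a wide class of schedules. A small fixed change of the gain brings the exponent of $d$ back to about 2.

Several tools are borrowed. The limiting delay equation is that of Dickman [9]. Its solutions, their power tails, and the disappearance of the tails at integer parameters are known in number theory [10], [11]. Pairing a solution with an adjoint polynomial is a device from sieve theory [12]. Our generating function is a weighted form of Goncharov's for permutations without long cycles [13]. The principle that slow oscillation limits the speed of decay comes from delay equations [14]. The contributions here are the estimates uniform in the delay, the treatment of dependent random data, and the resulting recovery times and optimality theorem.

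## II. Formulation of the Problem

Let $X(n)\in\mathbb R^N$ be the input and $u(n)$ the desired signal, $n\ge1$. The algorithm starts from deterministic weights $W(1)=\dots=W(d+1)$ and runs

$$W(n+1)=W(n)+\mu(n)\{u(n-d)-X(n-d)^TW(n-d)\}X(n-d),\qquad n>d. \tag{1}$$

Except in Theorem 2, we take $\mu(n)=a/(n-d+b)$ with $a>0$ and one of two offsets.

- The **delayed counter**, $b=0$, delays the step size together with the data, as in [3].
- The **running counter**, $b=d$, uses $\mu(n)=a/n$.

Let $R$ and $r$ be the input correlation matrix and the cross-correlation vector. Put

$$W_{opt}=R^{-1}r,\qquad Y(n)=W(n)-W_{opt},\qquad Y_0=Y(1),$$
$$P(n)=X(n)X(n)^T,\qquad Z(n)=u(n)X(n)-P(n)W_{opt}.$$

Write $D=d+1$, $V(n)=Y(n+D-b)$, $P_n=P(n-b)$ and $Z_n=Z(n-b)$. Then $V(n)=Y_0$ for $n\le b$, and

$$V(n)=V(n-1)-\frac an\{P_nV(n-D)-Z_n\},\qquad n>b. \tag{2}$$

Let $A=aR$ have eigenvalues $\kappa_1\le\dots\le\kappa_N$ and orthonormal eigenvectors $e_j$. Let $\Pi_\kappa$ be the orthogonal projection onto the eigenspace of $\kappa$. We call $\kappa$ **excited** if $\Pi_\kappa Y_0\ne0$.

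Define the continuous function $\rho_\kappa$ by

$$\rho_\kappa(t)=1\quad(0\le t\le1),\qquad t\rho_\kappa'(t)=-\kappa\rho_\kappa(t-1)\quad(t>1),$$

and put $\rho_A=\sum_j\rho_{\kappa_j}e_je_j^T$. Dickman's function is $\rho_1$.

The data, $a$ and $Y_0$ are fixed as $d\to\infty$. Constants never depend on $d$ or on time indices. We write $\gamma$ for Euler's constant and

$$H_d=\sum_{j=1}^d\frac1j,\qquad \tau_d=\frac{d\log d}{2\log\log d}.$$

Finally, $\ell=\log d$ for the delayed counter and $\ell=1$ for the running counter.

## III. Assumptions and Idea of Proof

We always assume that $R$ is positive definite. The sample-path result uses only the following condition.

**(A)** Almost surely, $\frac1n\sum_{i\le n}P(i)\to R$ and $\frac1n\sum_{i\le n}u(i)X(i)\to r$.

The mean-square results use a stronger one.

**(B)** The sequence $(X(n),u(n))$ is strictly stationary and has finite fourth moments. For some fixed $m$ and every $i$, the samples up to time $i$ are independent of those after time $i+m$.

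Condition (B) allows tapped delay lines, FIR channels and Gaussian noise, and it covers the equalizer simulated in [3]. When (B) holds and $\kappa_1>1/2$, put

$$\Sigma=\sum_{|l|\le m}E\{Z(i)Z(i+l)^T\},\qquad s=\sum_{j=1}^N\frac{a^2e_j^T\Sigma e_j}{2\kappa_j-1}.$$

The number $s$ is the trace of the usual asymptotic covariance of undelayed stochastic approximation [15]. For a fixed $\varepsilon>0$, the **recovery time** is

$$T_d=\sup\{n:\ nE\|Y(n)\|^2>s+\varepsilon\}.$$

The proofs rest on the scalar transition function $g=g_\kappa$. For $i\ge0$, set $g(n,i)=0$ for $n<i$, set $g(i,i)=1$, and let

$$g(n,i)=g(n-1,i)-\frac\kappa n\,g(n-D,i),\qquad n>i. \tag{3}$$

Put $G=\sum_jg_{\kappa_j}e_je_j^T$. If $x(n)=x(n-1)-\frac\kappa nx(n-D)+f(n)$ for $n>p$, superposition gives, for $n\ge p$,

$$x(n)=x(p)g(n,p)-\sum_{j=p+1}^{p+d}\frac\kappa j\,x(j-D)g(n,j)+\sum_{j>p}f(j)g(n,j). \tag{4}$$

Under (B) with $d\ge m$, the matrix $P_n$ is independent of $V(n-D)$. The iterates therefore have finite second moments, and their means obey (2) with $P_n=R$ and $Z_n=0$. By (4),

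$$EV(n)=\begin{cases}G(n,0)Y_0,&b=d,\\[2pt] \Big\{G(n,0)-\sum_{i=1}^d i^{-1}AG(n,i)\Big\}Y_0,&b=0.\end{cases} \tag{5}$$

Each mode of (5) has a tail proportional to $(d/n)^\kappa$. We compute its amplitude and compare the tail with the noise level $\sqrt{s/n}$. When the amplitude vanishes, a much smaller remainder decides the recovery time.

## IV. Proof of the Main Results

**Lemma 1.** Fix $\kappa>0$. There are constants $C$ and $K$ such that:

- (a) $|g(n,i)|\le C\{(i+d)/(n+d)\}^\kappa$ for $n\ge i\ge0$.
- (b) $g(n,i)=(i/n)^\kappa\{1+O(d/i)\}$ for $n\ge i\ge Kd$.
- (c) For $0\le i\le d\le n$, we have $g(n,i)=(d/n)^\kappa\{c_d(i)+O(d/n)\}$, where $c_d(i)$ does not depend on $n$.
- (d) For $0\le i\le d\le n$, we have $|g(n,i)-g(n,0)|\le C(i/d)(d/n)^\kappa$.

*Proof.* See Appendix I.

For an integer $k\ge1$, let $q_k$ be the monic polynomial of degree $k-1$ satisfying

$$(xq_k(x))'=kq_k(x+1). \tag{6}$$

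It exists and is unique because $q\mapsto(xq)'-kq(x+1)$ sends $x^j$ to $(j+1-k)x^j$ plus lower terms. For example, $q_1=1$, $q_2=x-2$ and $q_3=x^2-6x+15/2$.

**Lemma 2.** Let $Q_d=c_d(0)-\kappa\sum_{i=1}^dc_d(i)/i$.

- (a) $c_d(0)=d^{-\kappa}e^{\kappa H_d}/\Gamma(1-\kappa)$. This vanishes exactly when $\kappa$ is an integer.
- (b) If $\kappa$ is not an integer, then $Q_d\sim e^{\gamma\kappa}\log d/\Gamma(-\kappa)$. If $\kappa=k$ is an integer, then $Q_d\to-q_k(-1)\ne0$.
- (c) If $\kappa$ is an integer and $\theta>1$, then $\sup_{n\ge\theta\tau_d}n\,g(n,0)^2\to0$.

*Proof.* See Appendix I.

**Lemma 3.** For each $d$, let $v(n)=1$ for $0\le n\le d$, and let $v(n)=v(n-1)-p_nv(n-D)$ for $n>d$. Suppose that $0\le p_n\le C/d$ for all $n>d$, and that

$$\min_{d<n\le d\log d}p_n\ge d^{-1}(\log d)^{-1-o(1)}.$$

Then $\sup_{n\ge\theta\tau_d}n\,v(n)^2\to\infty$ for every $\theta\in(0,1)$.

*Proof.* See Appendix II.

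**Lemma 4.** Assume (B) and $\kappa_1>1/2$. As $d\to\infty$ and $t=n/d\to\infty$,

$$\big(E\|V(n)-EV(n)\|^2\big)^{1/2}=\frac{\sqrt s+o(1)}{\sqrt n}+O(\mathcal R).$$

Here $\mathcal R=0$ for $b=d$, and $\mathcal R=\|G(n,0)\|+t^{-\kappa_1}d^{-1/2}\log d$ for $b=0$.

*Proof.* See Appendix III.

**Theorem 1 (sample learning curve).** Under (A), the following limits hold almost surely as $d\to\infty$. For the running counter,

$$\sup_{n\ge0}\|Y(n+1)-\rho_A(n/d)Y_0\|\to0.$$

For the delayed counter and every $\delta>0$,

$$\sup_{n\ge\delta d}\Big\|\frac{Y(n+d+1)}{\log d}+A\rho_A(n/d)Y_0\Big\|\to0,
\qquad
\frac{\sup_n\|Y(n)\|}{\log d}\to\max_{t\ge0}\|A\rho_A(t)Y_0\|.$$

*Proof.* Fix a path on which (A) holds. The partial sums of $P(i)-R$, of $\|P(i)\|-\operatorname{tr}R$ and of $Z(i)$ are $o(n)$. For fixed $U$, summation by parts gives the following, uniformly in $d\le p\le n\le Up$:

$$\sum_{i=p+1}^n\frac{\|P_i\|}i\le\operatorname{tr}R\,\log\frac np+o(1),\qquad
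\sum_{i=p+1}^n\frac{Z_i}i=o(1),\qquad
\sum_{i=p+1}^n\frac{(P_i-R)w_i}i=o(1)\|w\|_{BV}. \tag{7}$$

Here $\|w\|_{BV}$ is the maximum norm plus the total variation of the vector sequence $w$.

Put $\tilde V=V/\ell$. Let $w_0=Y_0$ for $b=d$, and $w_0=-AY_0$ for $b=0$. In the latter case, uniformly in $0\le n\le d$,

$$V(n)=Y_0-a\sum_{i\le n}\frac{P(i)Y_0-Z(i)}i=w_0\log(n+1)+o(\log d).$$

In both cases, therefore, $\max_{n\le d}\|\tilde V(n)\|\to\|w_0\|$, and $\tilde V\to w_0$ uniformly on $[\delta d,d]$.

*Times up to $Ud$.* Let $w(n)=\rho_A(n/d)w_0$ and $e=\tilde V-w$. For $d\le n\le Ud$, a Riemann sum gives

$$w(n)=w_0-\sum_{i=D}^n i^{-1}Aw(i-D)+o(1).$$

By (2) and (7),

$$\|e(n)\|\le o(1)+a\sum_{i=D}^n\frac{\|P_i\|}i\,\|e(i-D)\|.$$

The terms with $i-D<\delta d$ total $O(\delta)+o(1)$, and those with $\delta d\le i-D\le d$ total $o(1)$. Gronwall's inequality, followed by $\delta\to0$, gives $\max_{d\le n\le Ud}\|e(n)\|\to0$. Applied to constant scalar data, this and Lemma 1(a) also show that $\rho_\kappa(t)=O(t^{-\kappa})$.

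*Later times.* For $p\ge Ud$, put $M(p)=\max_{p-d\le i\le p}\|\tilde V(i)\|$. Repeat the comparison on $[p,2p]$ with $w(n)=(p/n)^A\tilde V(p)$, extended by $\tilde V(p)$ to $n<p$. The Riemann sum and the shift by $D$ cost $O(M(p)/U)$. The terms with $i\le p+D$ cost $\{O(1/U)+o(1)\}M(p)$. Hence, uniformly in $p\ge Ud$,

$$\max_{p\le n\le2p}\|\tilde V(n)-(p/n)^A\tilde V(p)\|\le\{C/U+o(1)\}M(p)+o(1),$$

with $C$ independent of $U$.

For large $U$ we have $2p-d\ge3p/2$, so $M(2p)\le\beta M(p)+o(1)$ with a fixed $\beta<1$. Iteration gives

$$\limsup_{d\to\infty}\ \sup_{n\ge Ud}\|\tilde V(n)\|\le2\max_{U-1\le t\le U}\|\rho_A(t)w_0\|.$$

Letting $U\to\infty$ proves all three limits. Q.E.D.

We next bound the speed of a general schedule.

**Theorem 2 (speed limit).** Assume (B) and $Y_0\ne0$. In (1), let the step sizes be deterministic, possibly depending on $d$, with $0\le\mu(n)\le C/d$. Suppose that one of the following holds.

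- (i) $\mu(n)\ge c/n$ for all $n>d$, with a fixed $c>0$.
- (ii) $\mu$ is nonincreasing, and $\nu(n)=u(n)-X(n)^TW_{opt}$ is i.i.d. with mean zero and variance $\sigma^2>0$, independent of the input sequence.

Then, for every $\theta\in(0,1)$,

$$\sup_{n\ge\theta\tau_d}nE\|Y(n)\|^2\to\infty\qquad(d\to\infty).$$

*Proof.* Choose a unit eigenvector $e$ of $R$, with eigenvalue $\lambda$, such that $e^TY_0\ne0$. For $d\ge m$, the sequence $v(n)=e^TEY(n+1)/e^TY_0$ obeys the recursion of Lemma 3 with $p_n=\lambda\mu(n)$. Since $E\|Y\|^2\ge\|EY\|^2$, that lemma proves (i).

For (ii), suppose that the supremum is at most $M$ along a sequence of delays tending to infinity. Put

$$\delta=1/\log\log d,\qquad n_1=\lceil d\log d\rceil,\qquad n_2=\lceil n_1/\sqrt\delta\rceil.$$

Monotonicity and Lemma 3 force $\mu(n_1)<\delta/n_1$ for all large $d$ in this sequence. Hence $\sum_{n=n_1}^{n_2}\mu(n)\to0$.

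By linearity, $Y(n_2)=\Phi Y_0+\sum_jw_j\nu(j)$, where $\Phi$ and the vectors $w_j$ depend only on the inputs. Thus

$$E\|\Phi Y_0\|^2+\sigma^2\sum_jE\|w_j\|^2\le M/n_2. \tag{8}$$

Substituting $\nu(j)=X(j)^TY_0$ makes every error in (1) vanish. This gives the identity

$$Y_0=\Phi Y_0+\sum_{j\le n_1}w_jX(j)^TY_0+\sum_{j>n_1}w_jX(j)^TY_0.$$

Take expectations. By (8) and the Cauchy–Schwarz inequality, the first term tends to zero and the second is $O(\sqrt{n_1/n_2})\to0$. The third equals $x(n_2)$, where $x(n)=0$ for $n\le n_1+D$ and

$$x(n+1)=x(n)-\mu(n)R\{x(n-d)-Y_0\},\qquad n\ge n_1+D.$$

The steps up to time $n_2$ have total $o(1)$, so Gronwall's inequality gives $x(n_2)\to0$. This contradicts $Y_0\ne0$. Q.E.D.

**Theorem 3 (recovery time).** Assume (B), $\kappa_1>1/2$ and $Y_0\ne0$.

(a) For the running counter, if every excited eigenvalue of $aR$ is an integer, then

$$T_d\sim\frac{d\log d}{2\log\log d}.$$

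(b) In each case of the table below,

$$T_d\sim\left(\frac{B_d^2\,\|\Pi_\kappa Y_0\|^2\,d^{2\kappa}}{\varepsilon}\right)^{1/(2\kappa-1)}.$$

| Counter | $\kappa$ | $B_d$ |
|---|---|---|
| running | the smallest excited non-integer eigenvalue | $e^{\gamma\kappa}/\Gamma(1-\kappa)$ |
| delayed | $\kappa_1$, excited and not an integer | $e^{\gamma\kappa}\log d/\Gamma(-\kappa)$ |
| delayed | $\kappa_1$, excited and equal to an integer $k$ | $-q_k(-1)\ne0$ |

In these cases, for every $\eta>0$ and uniformly in $n\ge d^{1+\eta}$,

$$E\|Y(n)\|^2=\frac{s+o(1)}n+(1+o(1))\,B_d^2\,\|\Pi_\kappa Y_0\|^2\Big(\frac dn\Big)^{2\kappa}. \tag{9}$$

*Proof.* All times considered satisfy $n/d\to\infty$, so the shift between $Y$ and $V$ does not affect the asymptotics. We use

$$E\|V\|^2=\|EV\|^2+E\|V-EV\|^2.$$

(a) Fix $\theta>1$. By (5), Lemma 2(c) and Lemma 4, $nE\|V(n)\|^2\to s$ uniformly in $n\ge\theta\tau_d$. Hence $\limsup T_d/\tau_d\le1$. Theorem 2(i) gives $\liminf T_d/\tau_d\ge1$.

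(b) Let $t=n/d\ge d^\eta$. By (5) and Lemma 1(c), the mean multiplies the mode with eigenvalue $\kappa'$ by

$$t^{-\kappa'}\{c_d(0)+O(1/t)\}\quad(b=d),\qquad t^{-\kappa'}\{Q_d+O(\log d/t)\}\quad(b=0),$$

with the amplitudes evaluated at $\kappa'$.

By Lemma 2, the amplitude at $\kappa$ is asymptotic to $B_d$, which is bounded away from zero. All amplitudes are $O(\log d)$, so modes with $\kappa'>\kappa$ are negligible. Excited modes with $\kappa'<\kappa$ occur only in the first row. Their eigenvalues are integers, and they contribute $o(1/n)$ to $\|EV(n)\|^2$ by Lemma 2(c).

For $b=0$, we have $\|G(n,0)\|=O(t^{-\kappa})$. This improves to $o(t^{-\kappa})$ when $\kappa$ is an integer. Thus $\mathcal R=o(|B_d|t^{-\kappa})$ in every row, and Lemma 4 gives (9).

Finally, choose $\eta<1/(2\kappa-1)$. The decreasing function $B_d^2\|\Pi_\kappa Y_0\|^2d^{2\kappa}n^{1-2\kappa}$ crosses $\varepsilon$ inside the range of (9). Solving for the crossing time gives $T_d$. Q.E.D.

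## V. Examples

The following examples are analytical and involve no simulation.

**White input.** Feed an $N$-tap delay line with independent, equiprobable $\pm1$ symbols. Let $u(n)$ be the output of a fixed $N$-tap filter plus independent white Gaussian noise of variance $\sigma^2>0$. Then $R=I$ and $s=N\sigma^2a^2/(2a-1)$, which is smallest at $a=1$.

With $a=1$, the running counter and $d\ge N-1$, formula (10) below gives

$$EY(n+1)=\Pr\{\text{a uniform permutation of }n\text{ objects has no cycle longer than }d\}\;Y_0.$$

By Theorem 1, almost every realization follows $\rho_1(n/d)Y_0$ for large $d$. The values of $\rho_1$ at $2,3,4,5$ are about $0.31$, $0.049$, $0.0049$ and $0.00035$. Theorem 3 gives these orders of growth.

| Step size | Order of $T_d$ |
|---|---|
| $1/n$ or $2/n$ | $d\log d/\log\log d$ |
| $1.5/n$ | $d^{3/2}$ |
| $1.1/n$ | $d^{11/6}$ |
| $1/(n-d)$ | $d^2$ |
| $1.5/(n-d)$ | $d^{3/2}\log d$ |

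**Overshoot.** A larger gain lowers the exponent $2\kappa/(2\kappa-1)$, but it raises the peak in Theorem 1. The delay equation gives the Laplace transform $z^{-1}e^{-\kappa E_1(z)}$ for $\rho_\kappa$, where $E_1$ is the exponential integral. Also $\operatorname{Re}E_1(i\omega)=-\operatorname{Ci}(\omega)$, and the cosine integral has its maximum at $\pi/2$. For $\kappa\ge1$, Parseval's identity yields

$$\|\rho_\kappa\|_2^2=\frac1\pi\int_0^\infty\frac{e^{2\kappa\operatorname{Ci}(\omega)}}{\omega^2}\,d\omega,
\qquad
\|\rho_\kappa'\|_2^2\ge\frac1\pi\int_0^\infty\big(e^{\kappa\operatorname{Ci}(\omega)}-1\big)^2d\omega.$$

The delay equation also implies

$$\kappa^{-2}\|\rho_\kappa'\|_2^2\le\max\rho_\kappa^2\le1+2\kappa\|\rho_\kappa\|_2^2.$$

Hence $\kappa^{-1}\log\max|\rho_\kappa|\to\operatorname{Ci}(\pi/2)\approx0.472$ as $\kappa\to\infty$. This is about 4.1 dB of overshoot per unit of $\kappa$.

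## VI. Conclusion

Under a law of large numbers, the transient of the DLMS algorithm with a long delay follows a generalized Dickman function. Under (B), with $\kappa_1>1/2$ and every mode excited, the transient lasts for a superlinear power of $d$, except when the running counter is used and the eigenvalues of $aR$ are all integers. In that case the plain $a/n$ rule attains the speed limit of Theorem 2, including its constant. The exception requires exact tuning, which for white input means knowing the input power. We have not determined the recovery time for inputs with infinite memory.

## Appendix I

**Proof of Lemma 1.** Choose an integer $K\ge\max(2,8\kappa)$. First let $i\ge Kd$ and $x(n)=g(n,i)$. We claim that $x(n)>0$ and

$$1-2\kappa/n\le x(n)/x(n-1)\le1,\qquad n>i.$$

The ratio equals 1 for $n\le i+d$. For later $n$, the induction hypothesis gives

$$1\le\frac{x(n-D)}{x(n-1)}\le\Big(1-\frac{2\kappa d}{n-d}\Big)^{-1}\le2,$$

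and (3) completes the induction.

The same inequality shows that $x(n)/x(n-1)=1-\kappa/n+O(d/n^2)$ for $n\ge i+D$. Thus $\log\{n^\kappa x(n)\}$ changes by $O(d/i)$ on $[i,i+d]$ and has increments $O(d/n^2)$ afterwards. This proves (b), and (a) for these $i$. It also shows that $n^\kappa g(n,i)$ converges, with relative error $O(d/n)$ for $n\ge i+d$.

Now let $i<Kd$. For $n\le(K+2)d$,

$$|g(n,i)|\le\prod_{j=D}^{(K+2)d}(1+\kappa/j)\le C.$$

Formula (4) with $p=Kd$ expresses the later values as a combination of $g(n,j)$, $Kd\le j\le(K+1)d$. The coefficients do not depend on $n$ and have bounded absolute sum. This proves (a) and (c).

Finally, (4) with $x=g(\cdot,0)$ and $p=i\le d$ gives

$$g(n,0)=g(n,i)-\sum_{j=D}^{i+d}\frac\kappa j\,g(n,j).$$

Part (d) follows from (a). Q.E.D.

**Proof of Lemma 2.** (a) Let $f(z)=\sum_{n\ge0}g(n,0)z^n$ and $L(z)=\sum_{j=1}^dz^j/j$. Recursion (3) says that $\{(1-z)f\}'=-\kappa z^df$, with $f(0)=1$. Therefore

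$$f(z)=(1-z)^{\kappa-1}e^{\kappa L(z)}. \tag{10}$$

For an entire function $\varphi$, singularity analysis [16, Ch. VI] gives

$$n^\kappa[z^n]\,(1-z)^{\kappa-1}\varphi(z)\to\varphi(1)/\Gamma(1-\kappa).$$

Taking $\varphi=e^{\kappa L}$ proves (a).

(b) Lemma 1(d) gives $|c_d(i)-c_d(0)|\le Ci/d$. Hence $Q_d=(1-\kappa H_d)c_d(0)+O(1)$, which settles the non-integer case.

Let $\kappa=k$ be an integer. Write $q=q_k$ and $\psi(t)=tq(t)$. For $1\le i\le d$ and $x=g(\cdot,i)$, define

$$I(n)=\psi\Big(\frac nd\Big)x(n)-\frac kd\sum_{j=n-d}^{n-1}q\Big(\frac{j+D}d\Big)x(j).$$

Then $I(i)=\psi(i/d)$. By (3) and (6), for $n>i$,

$$I(n)-I(n-1)=\Big\{\psi\Big(\frac nd\Big)-\psi\Big(\frac{n-1}d\Big)-\frac1d\psi'\Big(\frac nd\Big)\Big\}x(n-1).$$

For a fixed integer $U\ge2$, it follows that $I(Ud)=\psi(i/d)+O_U(1/d)$. Lemma 1(a),(c) also gives $I(Ud)=c_d(i)+O(1/U)$. Letting $d\to\infty$ and then $U\to\infty$, we obtain

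$$\max_{1\le i\le d}|c_d(i)-\psi(i/d)|\to0.$$

Since $c_d(0)=0$ and $|c_d(i)|\le Ci/d$, bounded convergence and (6) give

$$Q_d\to-k\int_0^1q(t)\,dt=-\big[tq(t)\big]_{-1}^0=-q(-1).$$

It remains to show that $q(-1)\ne0$, which is clear for $k=1$. For $k\ge2$, let $\zeta$ be a zero of $q$ with least real part. By (6), $\zeta-1$ is a zero of $\psi'$. The Gauss–Lucas theorem gives $\operatorname{Re}\zeta-1\ge\min(0,\operatorname{Re}\zeta)$. This forces $\operatorname{Re}\zeta\ge1$.

(c) Put $F(z)=(1-z)e^{L(z)}$. Then $F(0)=1$, $F'/F=-z^d/(1-z)$, and $f=F^\kappa/(1-z)$ is entire. Let $x=\log d/\log\log d$ and consider the circle $|z|^d=x$.

If $|\arg z|\ge1/d$, the segment from $0$ to $z$ stays at distance at least $\sin(1/d)$ from $1$. Integrating along it gives $\log|F(z)|\le Cx$.

If $|\arg z|<1/d$, then $|1-z|=O(x/d)$. By convexity, $x^{j/d}-1\le(j/d)(x-1)$, so $|L(z)|\le H_d+x$. Again $\log|F(z)|\le Cx$.

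The integral of $|1-z|^{-1}$ over the circle is $O(\log d)$. Cauchy's formula therefore gives

$$|g(n,0)|\le d^{o(1)}x^{-n/d}$$

uniformly in $n$. Since $tx^{-2t}$ decreases for $t\ge1$ when $d$ is large, the supremum in (c) is at most $d^{1-\theta+o(1)}$. Q.E.D.

## Appendix II

**Proof of Lemma 3.** Put $z_0=0$. Let $z_{k+1}$ be the first $n>z_k$ with $(-1)^kv(n)<0$, or $\infty$ if there is none. We claim that, whenever $z_k$ is finite:

- $z_{k+1}\ge z_k+D$;
- $|v|$ is nondecreasing on $[z_k,z_k+d]$;
- $|v|$ is nonincreasing on $[z_k+d,z_{k+1})$.

This is clear for $k=0$. For the induction step, note that when $z_k\le n\le z_k+d$, the index $n-D$ lies in $[z_{k-1},z_k)$. The update then cannot decrease $(-1)^kv$. When $z_k+D\le n<z_{k+1}$, the index $n-D$ lies in $[z_k,z_{k+1})$, and the update cannot increase it. This proves the claim.

Fix $h>0$ with $hC\le1/2$ and $\theta<1-h$. Put $J=\lfloor hd\rfloor$, and let $p$ be the minimum in the statement.

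For every $n\ge0$ there is an integer $l\in[n-J,n+d]$, $l\ge0$, such that $v$ does not change sign on $(l,l+J]$ and $|v|\ge|v(n)|/2$ there. To see this, let $z_k\le n<z_{k+1}$.

- If $n>z_k+d+J$, take $l=n-J$ and use monotonicity.
- Otherwise take the peak $l=z_k+d$. Each of the next $J$ updates changes $v$ by at most $(C/d)|v(l)|$, and $JC/d\le1/2$.

For $n\le\theta\tau_d$ and large $d$, summing the recursion now gives

$$|v(l+D+J)-v(l+D)|=\sum_{j=l+1}^{l+J}p_{j+D}|v(j)|\ge\tfrac12Jp\,|v(n)|.$$

Hence some $n'\in[n+(1-h)d,\ n+3D]$ satisfies

$$|v(n')|\ge\tfrac14Jp\,|v(n)|\ge(\log d)^{-1-o(1)}|v(n)|.$$

Start from $n=0$. At most $1+\theta\tau_d/((1-h)d)$ such moves reach an index $n\ge\theta\tau_d$. At that index,

$$n\,v(n)^2\ge d^{\,1-\theta/(1-h)-o(1)}\to\infty.$$

Q.E.D.

## Appendix III

**Proof of Lemma 4.** Take $d\ge m$ and put $\xi_i=(P_i-R)V(i-D)$. By (4),

$$V(n)-EV(n)=\sum_{i=b+1}^n\frac ai\,G(n,i)(Z_i-\xi_i). \tag{11}$$

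Write $F(n)=E\|V(n)\|^2$. Independence gives $E\|\xi_i\|^2\le CF(i-D)$. If $j>i+m$, then $P_j$ is independent of the pair $(\xi_i,V(j-D))$, so $E\xi_j\xi_i^T=0$. For deterministic matrices $M_i$, it follows that

$$E\Big\|\sum_iM_i\xi_i\Big\|^2\le(2m+1)\sum_i\|M_i\|^2E\|\xi_i\|^2. \tag{12}$$

The same inequality holds with $Z_i$ in place of $\xi_i$.

Let $\omega(n)=\{d/(n+d)\}^{2\kappa_1}$. Lemma 1(a), formula (5) and $2\kappa_1>1$ give

$$\|G(n,i)\|^2\le C\frac{\omega(n)}{\omega(i)},\qquad
\|EV(n)\|^2\le C\ell^2\omega(n),\qquad
\sum_{i=D}^n\frac{\omega(n)}{\omega(i)\,i^2}\le\frac C{n+d}. \tag{13}$$

For $i\le d$ we have $V(i-D)=Y_0$, and for $i\ge D$ we have $\omega(i-D)\le C\omega(i)$. Combining (11)–(13),

$$\frac{F(n)}{\omega(n)}\le C\Big\{\ell^2+\frac1{(n+d)\omega(n)}\Big\}+C\sum_{i=D}^n\frac1{i^2}\,\frac{F(i-D)}{\omega(i-D)}.$$

The term in braces is nondecreasing in $n$, and $C\sum_{i>d}i^{-2}\le1/2$ for large $d$. Induction yields

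$$F(n)\le C\{\ell^2\omega(n)+1/(n+d)\},\qquad n\ge0. \tag{14}$$

We now split (11) into three parts.

*The terms with $i\le d$.* These occur only for $b=0$. By (12) and Lemma 1(d), their sum has second moment at most

$$C\sum_{i\le d}i^{-2}\|G(n,i)\|^2\le C\|G(n,0)\|^2+Ct^{-2\kappa_1}/d.$$

*The terms $\xi_i$ with $i>d$.* By (12)–(14), their sum has second moment at most

$$C\ell^2t^{-2\kappa_1}/d+C/(dn).$$

For $b=d$ this is $o(1/n)$, because $t^{-2\kappa_1}/d=t^{1-2\kappa_1}/n$.

*The terms $Z_i$ with $i>d$.* Extend $Z_i$ to a two-sided stationary sequence, and compare their sum with

$$S(n)=\sum_{i=1}^n\frac ai\Big(\frac in\Big)^AZ_i.$$

Use Lemma 1(a) for $i\le d\sqrt t$ and Lemma 1(b) for larger $i$. By (12), the difference has second moment at most

$$Cn^{-1}\{t^{-(2\kappa_1-1)/2}+t^{-1}\}=o(1/n).$$

Summing the finitely many nonzero covariances gives

$$nE\{e_j^TS(n)\}^2\to\frac{a^2e_j^T\Sigma e_j}{2\kappa_j-1},$$

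so $nE\|S(n)\|^2\to s$. The triangle inequality in $L^2$ completes the proof. Q.E.D.
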